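# Compatibility and Determinacy of Cyclic Conditionals without Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when given conditional distributions are the conditionals of one joint distribution, and when that joint is unique. Liu et al. (2021) characterized compatibility for two conditionals that have densities, and separately for pairs in which one conditional is deterministic. We prove an equivalence criterion for arbitrary conditionals on standard Borel spaces. It assumes no densities, continuity or compactness, and it allows countably many conditionals. The conditionals are incompatible exactly when a sequence of explicit test functions, each having mean zero under any compatible joint, stays above $-1$ and tends to $+\infty$ at every point. The criterion follows from a duality formula for the largest expectation of a nonnegative measurable function over all compatible joints, which also characterizes determinacy. When densities exist, these results hold on arbitrary sigma-finite spaces. In that case we also show that one linear iteration settles compatibility and produces the joint, with no search for a support or a factorization.

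## 1 Introduction

A latent-variable model often comes with a decoder $\mu(dx|z)$ and an encoder $\nu(dz|x)$. Liu, Tang, Qin, Wang and Liu [18] proposed to let this pair define the model, without a separate prior. This requires *compatibility*, meaning that some joint has both as its conditionals, and *determinacy*, meaning that only one joint does.

Their main theorem [18, Thm. 2.3] assumes densities $p(x|z)$ and $q(z|x)$. It states that the pair is compatible if and only if there is a "complete support". This is a set with certain closure properties on which $p/q$ factorizes as $a(x)b(z)$ with $a$ integrable. The theorem has two limitations.

- **It needs densities.** Apart from the deterministic case [18, Thm. 2.6], the theory omits conditionals that live on a moving submanifold or mix a density with a moving atom. The ratio $p/q$ is then unavailable.
- **It needs a search.** The set and the two factors must be found, and the formula for the joint depends on them.

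This leads to the question: *what obstructs compatibility when the conditionals are merely measurable?* We give the following answers.

**(1)** On standard Borel spaces there is exactly one obstruction, and it is expressed through one-step integrals against the given conditionals (Thm. 2.3). The criterion covers countably many conditionals, and it also holds throughout the setting of [18, Thm. 2.3]. It comes from a duality formula (Thm. 2.4), which also gives a necessary and sufficient condition for determinacy (Thm. 2.7).

**(2)** For finitely many conditionals with densities, compatibility is equivalent to the positivity of one explicit number (Thm. 2.8). The same computation gives a joint of maximal support, from which all other joints are obtained (Thm. 2.9). No criterion of this kind exists without densities (Prop. 3.2).

### 1.1 Related work

**Conditional specification.** The factorization criterion is classical [1]. Berti, Dreassi and Rigo [3] treat variables with compact ranges and conditionals with densities; see also [2], whose conditions are simplest on compact Hausdorff spaces. Kopciuszewski [15] gives an exact uniqueness condition for joint densities. On finite spaces compatibility reduces to conditions on cycles, and Emerson [7] shows that it is PSPACE-complete for succinctly encoded conditionals.

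**Common priors.** In game theory the same problem asks whether the players' beliefs have a common prior. The answer is yes exactly when no zero-sum bet is favourable to all players at all states, provided the space is finite [20, 22] or satisfies compactness and continuity assumptions [8, 10]. Feinberg [8] showed that this fails in general. Lehrer and Samet [17] recover an equivalence on countable spaces by strengthening the no-trade condition. Theirs is the closest precedent for Thm. 2.3. On general spaces, Hellman and Pintér characterize finitely additive priors [11], and a consistency notion that need not be witnessed by a distribution [12]. Our result characterizes countably additive priors on all standard Borel spaces (Cor. 3.1).

**Borel dynamics.** Nadkarni [21] identified the obstruction to an invariant probability for a Borel automorphism. Miller [19] did so for cocycles on countable Borel equivalence relations. These theorems concern countable orbits, whereas our kernels may be nonatomic.

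**Borrowed ideas.** We use Bishop's upcrossing inequality [4], which V'yugin [24] used to test individual sequences. Separating points by the statistics of their orbits is familiar in Borel dynamics; see Hochman [13]. The dual quantity in Thm. 2.4 is modelled on Vovk's upper price [23]. The square roots in Sec. 2.2 come from the usual symmetrization of a reversible chain. Finite-dimensional counterparts of the projections used there appear in [5].

## 2 Compatibility and Determinacy Theory

**Setup.** Write $B(\Omega)$ for the bounded real measurable functions on a nonempty measurable space $\Omega$, and $\pi(f)=\int f\,d\pi$. As in [18], each $\mu(\cdot|z)$ and $\nu(\cdot|x)$ is a probability measure or zero. On $\Omega=\mathbb X\times\mathbb Z$ define
$$P_1g(x,z)=\int g(x',z)\,\mu(dx'|z),\qquad P_2g(x,z)=\int g(x,z')\,\nu(dz'|x).$$
A distribution $\pi$ has conditionals $\mu$ and $\nu$ exactly when $\pi P_1=\pi P_2=\pi$. With more variables, each conditional of a block of coordinates given the rest defines a resampling kernel in the same way. We therefore consider any nonempty, finite or countable family $(P_i)$ of sub-Markov kernels on $\Omega$.

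**Definition 2.1 (compatibility and determinacy).** A *joint* is a probability measure $\pi$ with $\pi P_i=\pi$ for all $i$. Let $\mathcal J$ be the set of joints. The family is *compatible* if $\mathcal J\ne\emptyset$. It has *determinacy* on a measurable set $\mathcal S$ if exactly one joint is concentrated on $\mathcal S$.

We work in two settings.

- **(B)** $\Omega$ is standard Borel and the kernels are arbitrary.
- **(D)** $(\Omega,\lambda)=\prod_{i=1}^k(\mathbb X_i,\xi_i)$ is a product of arbitrary sigma-finite measure spaces, and $P_ig=\int g\,p_i\,d\xi_i$, integrated over the $i$th coordinate. Here $p_i\ge0$ is measurable on $\Omega$, and $\int p_i\,d\xi_i\in\{0,1\}$ everywhere.

The setting of [18, Thm. 2.3] is (D) with $k=2$.

### 2.1 General Case

#### 2.1.1 Compatibility criterion in the general case

Every joint integrates to zero each function in the linear space
$$V=\operatorname{span}\{g-P_ig:\ g\in B(\Omega),\ i\text{ arbitrary}\}.$$
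One might hope that incompatibility is always witnessed by a strictly positive member of $V$. Feinberg's example [8] rules this out. Separation arguments produce only finitely additive joints, whose mass may escape from the space. The following notion detects this escape.

**Definition 2.2 (refutable set).** A measurable set $E$ is *refutable* if there are $v_n\in V$ such that $v_n\ge-1$ on $\Omega$ and $v_n(\omega)\to+\infty$ for every $\omega\in E$.

**Theorem 2.3 (compatibility criterion, general).** *In setting (B) or (D), a measurable set is refutable if and only if it is null for every joint. In particular, the family is compatible if and only if $\Omega$ is not refutable.*

*In either setting, two conditionals $\mu,\nu$ are incompatible if and only if there are $F_n\in B(\mathbb X\times\mathbb Z)$ such that*

1. $\int F_n(x,z)\,\mu(dx|z)=0$ *for all $z$ and $n$;*
2. $\int F_n(x,z)\,\nu(dz|x)\ge-1$ *for all $x$ and $n$;*
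3. $\int F_n(x,z)\,\nu(dz|x)\to+\infty$ *for every $x$ with $\nu(\cdot|x)\neq0$.*

Such functions exclude a joint by Fatou's lemma. The content of the theorem is that they exist whenever there is no joint. This is a special case of the next formula.

**Theorem 2.4 (duality).** *In setting (B) or (D), every measurable $f:\Omega\to[0,\infty]$ satisfies*
$$\sup_{\pi\in\mathcal J}\pi(f)=\Gamma(f),$$
*where $\sup\emptyset=0$ and*
$$\Gamma(f)=\inf\Big\{a\ge0:\ \exists\,v_n\in V\text{ with }a+v_n\ge0\text{ and }\liminf_n\,(a+v_n)\ge f\text{ everywhere}\Big\}.$$

The proofs are in Appx. C.1 and C.2. The main step approximates $f$ from below by functions on which *all finitely additive* joints nearly obey the bound satisfied by the true joints. We construct these functions on the path space of a Gibbs sampler, where each path with convergent statistics selects an approximation suited to those statistics.

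**Example 2.5.** Let $\mathbb X=\mathbb Z=\mathbb R^d$ with $d\ge2$. Let $\mu(\cdot|z)$ and $\nu(\cdot|x)$ be uniform on the unit spheres around $z$ and $x$. Neither case of [18] applies. Put $g(x,z)=n\mathbf 1_{\{|x|\le n\}}$. The concentration function of a nondegenerate random walk tends to zero, so $(P_2P_1)^tg\le1$ for some $t$. Set $u=\sum_{s<t}(P_2P_1)^sg$ and $F_n=u-P_1u$. Then $P_1F_n=0$ and $P_2F_n=g-(P_2P_1)^tg\ge g-1$. The pair is therefore incompatible.

The criterion has a constructive counterpart. Choose weights $\alpha_i>0$ with sum one and define the Gibbs kernel
$$Qg=\sum_i\alpha_i\big(P_ig+(1-P_i1)\,g\big).\tag{1}$$
In setting (B), fix a Polish topology generating the sigma-field. Call $\omega$ a *seed* if $\frac1n\sum_{t<n}Q^t(\omega,\cdot)$ converges weakly to a joint $\kappa_\omega$.

**Corollary 2.6.** *In setting (B), the points that are not seeds form a refutable Borel set. Every joint satisfies $\pi=\int\kappa_\omega\,\pi(d\omega)$.*

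The integral representation is the classical ergodic decomposition (compare [6]). The new assertion is that one sequence of test functions refutes all other starting points simultaneously.

#### 2.1.2 Determinacy in the general case

Call a measurable set $E$ a *carrier* if it is not refutable and $P_i(\omega,\Omega\setminus E)=0$ for all $\omega\in E$ and all $i$. Carriers play the role of complete supports.

**Theorem 2.7 (determinacy, general).** *In setting (B) or (D), some joint is concentrated on a measurable set $\mathcal S$ if and only if $\mathcal S$ contains a carrier. Determinacy holds on $\mathcal S$ if and only if $\mathcal S$ contains a carrier but does not contain two disjoint carriers.*

The proof is in Appx. C.3. By comparison, [18, Thm. 2.4] gives a sufficient condition, which requires densities and an essentially rectangular support.

### 2.2 Absolutely Continuous Case

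#### 2.2.1 Compatibility criterion in the absolutely continuous case

In setting (D), define operators on the real space $L^2(\lambda)$ by
$$\Pi_ih=\sqrt{p_i}\int\sqrt{p_i}\,h\,d\xi_i .$$

**Theorem 2.8 (compatibility criterion, absolutely continuous).** *In setting (D), take any nonnegative $h_0\in L^2(\lambda)$ that is positive wherever $p_k>0$. Put $h_{n+1}=\Pi_k\cdots\Pi_1h_n$. Then $h_n$ converges in $L^2(\lambda)$ to some $h_\infty\ge0$, and $\|h_n\|_2$ decreases to $\tau=\|h_\infty\|_2$.*

*The conditionals are compatible if and only if $\tau>0$. In that case $\pi^*=\tau^{-2}h_\infty^2\,\lambda$ is a joint, and every joint is absolutely continuous with respect to $\pi^*$.*

For two conditionals, choose any strictly positive $g_0\in L^2(\xi_1)$ and take $h_0=g_0(x)\sqrt{q(z|x)}$. With $r(x,z)=\sqrt{p(x|z)q(z|x)}$, the iteration becomes
$$g_{n+1}(x)=\iint r(x,z)\,r(x',z)\,g_n(x')\,\xi_1(dx')\,\xi_2(dz).$$
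Thus the existence of a set and factors satisfying the five conditions of [18, Thm. 2.3] is equivalent to the single inequality $\lim_n\|g_n\|_2>0$. The resulting joint has density proportional to $g_\infty(x)^2q(z|x)$.

#### 2.2.2 Determinacy in the absolutely continuous case

Let $H$ be the space of functions fixed by every $\Pi_i$.

**Theorem 2.9 (determinacy, absolutely continuous).** *If $\tau>0$, then $\{h_\infty>0\}$ splits, up to a null set, into finitely or countably many sets $\mathcal S_j$ of positive $\pi^*$-measure such that*
$$\mathcal J=\Big\{\sum_jt_j\,\pi^*(\cdot\,|\,\mathcal S_j):\ t_j\ge0,\ \sum_jt_j=1\Big\}.$$
*Their number is $\dim H$. Determinacy holds on $\mathcal S$ if and only if exactly one $\mathcal S_j$ is contained in $\mathcal S$ up to a $\lambda$-null set.*

Both theorems are proved in Appx. C.4.

## 3 Consequences and Limits of the Criteria

The belief kernels of a type space are Markov kernels with $P_iP_i=P_i$, and its common priors are the joints. A *bet* among $k$ players is a tuple of bounded measurable functions with sum zero.

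**Corollary 3.1 (common priors).** *A standard Borel type space with $k<\infty$ players has no countably additive common prior if and only if there are bets $(f_{1,n},\dots,f_{k,n})$ such that, for every player $i$ and at every state, $P_if_{i,n}\ge-1$ and $P_if_{i,n}\to+\infty$.*

Two natural strengthenings of our results are false. The number $\tau$ depends measurably on any parameter on which the densities depend jointly measurably, by Tonelli's theorem. Part (a) below shows that no number with this property characterizes compatibility in general. Part (b) shows that the fixed lower bound in Thm. 2.3 cannot be replaced by bounds tending to zero.

**Proposition 3.2.**

*(a) There is a Borel family of pairs of conditionals on $\mathbb R\times\mathbb R$, indexed by $t\in\mathbb R$, whose set of compatible parameters is not Borel.*

*(b) There is an incompatible pair on standard Borel spaces for which no bounded measurable $F_n$ satisfy, everywhere, $P_1F_n=0$, $\ \liminf_nP_2F_n>0$ and $P_2F_n\ge-\varepsilon_n$ with constants $\varepsilon_n\downarrow0$.*

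See Appx. C.5 for the proofs.

## 4 Conclusions and Discussions

Compatibility and determinacy admit exact criteria for arbitrary conditionals on standard Borel spaces. With densities, the criteria hold on all sigma-finite spaces, and compatibility reduces to one linear iteration. We make no claim about kernels without densities on spaces that are not standard Borel. Our criteria involve limits, and we prove no convergence rate. Rates for the iteration of Thm. 2.8 under structural assumptions would be needed to use it in training.

## References

[1] B. C. Arnold, S. J. Press. Compatible conditional distributions. *J. Amer. Statist. Assoc.* 84, 1989.

[2] P. Berti, E. Dreassi, P. Rigo. A consistency theorem for regular conditional distributions. *Stochastics* 85, 2013.

[3] P. Berti, E. Dreassi, P. Rigo. Compatibility results for conditional distributions. *J. Multivariate Anal.* 125, 2014.

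[4] E. Bishop. An upcrossing inequality with applications. *Michigan Math. J.* 13, 1966.

[5] S. Bravyi, B. Terhal. Complexity of stoquastic frustration-free Hamiltonians. *SIAM J. Comput.* 39, 2009.

[6] E. B. Dynkin. Sufficient statistics and extreme points. *Ann. Probab.* 6, 1978.

[7] G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

[8] Y. Feinberg. Characterizing common priors in the form of posteriors. *J. Econom. Theory* 91, 2000.

[9] I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)* 23, 1962.

[10] A. Heifetz. The positive foundation of the common prior assumption. *Games Econom. Behav.* 56, 2006.

[11] Z. Hellman, M. Pintér. Charges and bets: a general characterisation of common priors. *Internat. J. Game Theory* 51, 2022.

[12] Z. Hellman, M. Pintér. Consistent beliefs without common prior. arXiv:2501.09835, 2025.

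[13] M. Hochman. Every Borel automorphism without finite invariant measures admits a two-set generator. *J. Eur. Math. Soc.* 21, 2019.

[14] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[15] P. Kopciuszewski. The class of joint densities uniquely determined by conditionals used in Gibbs sampling. *Demonstratio Math.* 32, 1999.

[16] U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

[17] E. Lehrer, D. Samet. Belief consistency and trade consistency. *Games Econom. Behav.* 83, 2014.

[18] C. Liu, H. Tang, T. Qin, J. Wang, T.-Y. Liu. On the generative utility of cyclic conditionals. *NeurIPS*, 2021. arXiv:2106.15962.

[19] B. D. Miller. On the existence of cocycle-invariant Borel probability measures. arXiv:2002.09294, 2020.

[20] S. Morris. Trade with heterogeneous prior beliefs and asymmetric information. *Econometrica* 62, 1994.

[21] M. G. Nadkarni. On the existence of a finite invariant measure. *Proc. Indian Acad. Sci. Math. Sci.* 100, 1990.

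[22] D. Samet. Common priors and separation of convex sets. *Games Econom. Behav.* 24, 1998.

[23] V. Vovk. Continuous-time trading and the emergence of probability. *Finance Stoch.* 16, 2012.

[24] V. V. V'yugin. Ergodic theorems for individual random sequences. *Theoret. Comput. Sci.* 207, 1998.

[25] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

# Supplementary Materials

## A Background

Besides basic measure theory and the Hahn–Banach theorem, we use the following facts.

**Borel spaces [14].** Every standard Borel space is isomorphic to a Borel subset of $\mathbb K=\{0,1\}^{\mathbb N}$. The clopen sets of $\mathbb K$, or of $\mathbb K^{\mathbb N}$, form a countable algebra generating the Borel sets. Every finitely additive probability on this algebra extends uniquely to a Borel probability.

The probabilities on a Polish space form a Polish space under weak convergence. Its Borel sets are generated by the evaluation maps, and countably many bounded continuous functions determine convergence. A nonmeagre Borel set is comeagre in some nonempty open set. Some Borel subset of $\mathbb R^2$ has a non-Borel projection.

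**Ergodic theory [25].** An invariant probability of a continuous map $T$ on a compact metric space is a mixture of ergodic ones. If $\theta$ is ergodic and $g$ is bounded and Borel, then $\frac1n\sum_{t<n}g\circ T^t\to\theta(g)$ almost surely (Birkhoff).

**Hilbert space.** For a contraction $Q$, the averages $\frac1n\sum_{t<n}Q^t$ converge strongly to the orthogonal projection onto its fixed space (von Neumann; see [16]). For orthogonal projections $\Pi_1,\dots,\Pi_k$, the powers $(\Pi_k\cdots\Pi_1)^n$ converge strongly to the orthogonal projection onto the intersection of their ranges (Halperin [9]).

A *mean* on $\Omega$ is a positive linear functional $m$ on $B(\Omega)$ with $m(1)=1$. Means are continuous in the supremum norm, but need not respect monotone limits.

## B Lemmas

### B.1 Lemmas on Path Space

Let $W=\mathbb K^{\mathbb N}$, with points $w=(w_0,w_1,\dots)$, and let $T$ be the left shift. Write $A_ng=\frac1n\sum_{t<n}g\circ T^t$. Let $\mathcal C$ be the clopen algebra of $W$, and let $\Theta$ be the space of Borel probabilities on $W$.

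Fix a set $\mathcal N$, possibly empty, of means $M$ on $W$ with $M(g\circ T)=M(g)$ for all $g\in B(W)$. For Borel $\Phi:W\to[0,\infty]$, let $\gamma(\Phi)$ be the infimum of all $a\ge0$ for which there are bounded Borel functions $0\le\Phi_1\le\Phi_2\le\cdots$ with
$$\sup_j\Phi_j\ge\Phi,\qquad M(\Phi_j)\le a\quad\text{for all }j\text{ and all }M\in\mathcal N .$$

The functional $\gamma$ is monotone and positively homogeneous. It is also countably subadditive: given sequences $(\Phi^r_j)_j$ for functions $\Phi^r$, use $\sum_{r\le j}\Phi^r_j$ for $\sum_r\Phi^r$.

Call a Borel set $E$ *negligible* if $\gamma(\mathbf 1_E)=0$. By subadditivity, countable unions of negligible sets are negligible, and $\gamma(\infty\cdot\mathbf 1_E)=0$ for negligible $E$.

**Lemma B.1.** *For $g\in B(W)$, the set where $A_ng$ diverges is negligible.*

*Proof.* We need Bishop's inequality [4] in a pointwise form, since our means are only finitely additive. We include the argument.

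Fix rationals $a<b$ and $N\ge1$. Put
$$\varphi_n=\sum_{t<n}(g\circ T^t-b),\qquad \psi_n=\sum_{t<n}(a-g\circ T^t),$$
so that $\varphi_n+\psi_n\le0$. Let $U_N(w)$ be the largest $u\ge0$ for which there are $1\le s_1<t_1<\dots<s_u<t_u\le N$ with $\psi_{s_j}(w)>0$ and $\varphi_{t_j}(w)>0$ for all $j$.

Decompose each $I\subseteq\{0,\dots,N-1\}$ into its maximal runs $[c,d)$ of consecutive integers. Let $\Lambda_I$ be the sum of $\psi_c+\varphi_d$ over these runs, and put $\Lambda=\max_I\Lambda_I\in B(W)$. Fix $w$, a maximizing set $I$, and times $s_j,t_j$ realizing $U_N(w)$.

- The set $I$ meets each $[s_j,t_j)$. Otherwise, adding this interval would raise $\Lambda_I(w)$ by at least $\psi_{s_j}+\varphi_{t_j}>0$. Merging adjacent runs only deletes terms $\varphi_n+\psi_n\le0$.
- The set $I$ contains no $[t_j,s_{j+1})$. Otherwise, removing this interval would raise $\Lambda_I(w)$ by at least $\varphi_{t_j}+\psi_{s_{j+1}}>0$. Discarding empty runs again only deletes nonpositive terms.

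Hence the number $\ell$ of runs of $I$ is at least $U_N(w)$.

Let $I'=\{t-1:t\in I,\ t\ge1\}$. For a run with $c\ge1$,
$$\psi_c+\varphi_d=-(b-a)+(\psi_{c-1}+\varphi_{d-1})\circ T.$$
For a run with $c=0$,
$$\psi_0+\varphi_d=(g-a)-(b-a)+(\psi_0+\varphi_{d-1})\circ T,$$
where the last term vanishes if $d=1$. Summing over the runs gives $\Lambda(w)\le(g(w)-a)^+-\ell(b-a)+\Lambda_{I'}(Tw)$. Therefore
$$(b-a)U_N\le(g-a)^++\Lambda\circ T-\Lambda .$$
It follows that $M(U_N)\le\|g-a\|_\infty/(b-a)$ for all $N$ and all $M\in\mathcal N$.

The functions $U_N$ increase with $N$, and they tend to infinity on $\{\liminf A_ng<a,\ \limsup A_ng>b\}$. Using the sequence $\varepsilon U_N$ with arbitrarily small $\varepsilon$ shows that this set is negligible. Now take the union over $a<b$. ∎

The next lemma is outer regularity with a measurable dependence on the measure.

**Lemma B.2.** *Let $\Phi:W\to[0,\infty]$ be Borel and let $\varepsilon>0$. There are constants $c_r\in(0,\infty)$ and Borel maps $C_r:\Theta\to\mathcal C$, $r\ge1$, such that for every $\theta\in\Theta$,*
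$$\Phi\le\sum_rc_r\mathbf 1_{C_r(\theta)}\ \text{ on }W,\qquad\sum_rc_r\,\theta(C_r(\theta))\le\theta(\Phi)+\varepsilon .$$

*Proof.* Call a Borel set $E$ *coverable* if for each $\delta>0$ there are Borel maps $C_r:\Theta\to\mathcal C$ such that, for all $\theta$,
$$E\subseteq\bigcup_rC_r(\theta),\qquad\theta\Big(\bigcup_rC_r(\theta)\setminus E\Big)\le\delta .$$
Clopen sets are coverable. Countable unions of coverable sets are coverable, by using errors $\delta2^{-n}$.

Suppose coverable sets $E_n$ decrease to $E$. The least $n=n(\theta)$ with $\theta(E_n\setminus E)\le\delta/2$ is a Borel function of $\theta$. At $\theta$, use the $\delta/2$-cover of $E_{n(\theta)}$. This shows that $E$ is coverable. By the monotone class theorem, all Borel sets are coverable. Replacing $C_r(\theta)$ by $C_r(\theta)\setminus\bigcup_{s<r}C_s(\theta)$ makes a cover disjoint.

Write $\Phi=\sum_{n\ge1}b_n\mathbf 1_{E_n}$ with $0<b_n<\infty$ and $E_n$ Borel. Cover each $E_n$ disjointly with error $\varepsilon2^{-n}/b_n$, and enumerate all the resulting terms. ∎

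**Lemma B.3.** *For every Borel $\Phi:W\to[0,\infty]$,*
$$\gamma(\Phi)\le s:=\sup\{\theta(\Phi):\theta\in\Theta\text{ is }T\text{-invariant}\}.$$

*Proof.* Assume $s<\infty$ and fix $\varepsilon>0$. Let $R$ be the Borel set of points where $A_n\mathbf 1_C$ converges for all $C\in\mathcal C$. Then $T^{-1}R=R$, and $W\setminus R$ is negligible by Lem. B.1.

For $w\in R$, the limits extend to a probability $L_w\in\Theta$. It is $T$-invariant, because $T^{-1}C$ is clopen whenever $C$ is. The map $w\mapsto L_w$ is Borel, and $L_{Tw}=L_w$.

Take $c_r$ and $C_r$ from Lem. B.2. For $w\in R$ define
$$\Psi_r(w)=c_r\mathbf 1_{C_r(L_w)}(w),\qquad\bar\Psi_r(w)=c_r\,L_w\big(C_r(L_w)\big),$$
and set both functions to zero off $R$. They are bounded and Borel. The set $C_r(L_w)$ is constant along the orbit of $w$. Consequently, everywhere on $W$,
$$A_n\Psi_r\to\bar\Psi_r=\bar\Psi_r\circ T,\qquad\sum_r\Psi_r\ge\Phi\mathbf 1_R,\qquad\sum_r\bar\Psi_r\le s+\varepsilon .$$

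We now truncate so as to obtain a bound at a fixed time. Put
$$\Psi_{r,j}=\Psi_r\cdot\mathbf 1\big\{A_n\Psi_r\le\bar\Psi_r+\varepsilon2^{-r}\text{ for all }n\ge j\big\}.$$
Then $\Psi_{r,j}\uparrow\Psi_r$ as $j\to\infty$. We claim that
$$A_j\Psi_{r,j}\le\bar\Psi_r+\varepsilon2^{-r}\quad\text{everywhere}.\tag{2}$$
This is clear at $w$ if $\Psi_{r,j}(T^tw)=0$ for all $t<j$. Otherwise let $t$ be the first index with a nonzero value. Since $0\le\Psi_{r,j}\le\Psi_r$,
$$\sum_{u<j}\Psi_{r,j}(T^uw)\le\sum_{u=t}^{t+j-1}\Psi_r(T^uw)=j\,A_j\Psi_r(T^tw)\le j\big(\bar\Psi_r(w)+\varepsilon2^{-r}\big).$$
This proves (2).

The bounded functions $\Phi_j=\sum_{r\le j}\Psi_{r,j}$ increase to $\sum_r\Psi_r$. By (2), $M(\Phi_j)=M(A_j\Phi_j)\le s+2\varepsilon$ for all $M\in\mathcal N$. Hence $\gamma(\Phi\mathbf 1_R)\le s$. Since $W\setminus R$ is negligible, $\gamma(\Phi)\le s$. ∎

### B.2 Lemmas on the State Space

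Let $\mathcal M$ be the set of means on $\Omega$ that vanish on $V$. It may be empty.

**Lemma B.4.** *If $g\in B(\Omega)$ and $m(g)<a$ for all $m\in\mathcal M$, then $g\le a+v$ for some $v\in V$.*

*Proof.* Otherwise the affine space $g-a+V$ misses the open convex cone $O=\{u\in B(\Omega):\sup u<0\}$. Hahn–Banach gives a nonzero bounded functional $m$ with $m(u)\le m(g-a+v)$ for all $u\in O$ and $v\in V$.

Scaling $v$ shows that $m$ vanishes on $V$. Scaling $u$ shows that $m\le0$ on $O$ and that $m(g-a)\ge0$. Thus $m$ is positive, and $m/m(1)\in\mathcal M$ contradicts the hypothesis. ∎

**Lemma B.5.** *In setting (D), the kernel $P=P_1\cdots P_k$ has a jointly measurable density with respect to $\lambda$. The joints are exactly the measures $u\lambda$, where $u$ is a probability density satisfying*
$$u=p_i\int u\,d\xi_i\quad\lambda\text{-a.e., for every }i.\tag{3}$$

*Proof.* Updating the coordinates in order gives
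$$P(x,dy)=\prod_{i=1}^kp_i(y_1,\dots,y_i,x_{i+1},\dots,x_k)\,\lambda(dy).$$
So every joint satisfies $\pi=\pi P\ll\lambda$. By Tonelli's theorem, $(u\lambda)P_i$ has density $p_i\int u\,d\xi_i$. ∎

## C Proofs

### C.1 Proof of Theorem 2.4

Put $s=\sup_{\pi\in\mathcal J}\pi(f)$. If $a$ and $v_n$ are as in the definition of $\Gamma(f)$, Fatou's lemma gives $\pi(f)\le\liminf_n\pi(a+v_n)=a$ for every joint $\pi$. So $s\le\Gamma(f)$. For the reverse inequality, assume $s<\infty$.

**Setting (B).** Regard $\Omega$ as a Borel subset of $\mathbb K$, and extend functions on $\Omega$ by zero. Let $V_0\subseteq V$ be the countable set of functions $\mathbf 1_C-P_i\mathbf 1_C$, where $C$ is the trace on $\Omega$ of a clopen set. These traces form a generating algebra. Hence a probability on $\Omega$ that annihilates $V_0$ is a joint.

Let $\mathbb P_\omega$ be the law on $W$ of the Markov chain with kernel (1) started at $\omega\in\Omega$, with expectation $\mathbb E_\omega$. It is concentrated on $\Omega^{\mathbb N}$.

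Let $m\in\mathcal M$. The function $1-P_i1$ is nonnegative and belongs to $V$, so
$$m\big((1-P_i1)g\big)=0\quad\text{for all }g\in B(\Omega).\tag{4}$$
The series (1) converges uniformly, so $m(Qg)=m(g)$. Define a mean on $W$ by
$$\hat m(\Phi)=m(\omega\mapsto\mathbb E_\omega\Phi).$$
It is $T$-invariant by the Markov property. We apply Appx. B.1 with $\mathcal N=\{\hat m:m\in\mathcal M\}$.

Write $\hat v(w)=v(w_0)$, and set
$$G=\{w\in\Omega^{\mathbb N}:\ A_n\hat v(w)\to0\text{ for all }v\in V_0\}.$$

*Step 1: $\Omega^{\mathbb N}\setminus G$ is negligible.* Fix $v\in V_0$ and $m\in\mathcal M$. Form a Hilbert space from $B(\Omega)$ with $\langle g,h\rangle=m(gh)$, by factoring out null vectors and completing. Each $P_i$ acts on it as a contraction, because
$$m\big((P_ig)^2\big)\le m\big(P_i(g^2)\big)=m(g^2).$$
By (4), $Q$ acts as $\sum_i\alpha_iP_i$.

Suppose $Qh=h$. Then $\|h\|^2=\sum_i\alpha_i\langle h,P_ih\rangle$, which forces $\langle h,P_ih\rangle=\|h\|^2$ for every $i$. Expanding $\|P_i^*h-h\|^2$ gives $P_i^*h=h$, so $h\perp V$. Von Neumann's theorem now shows that $\bar v_r=\frac1r\sum_{d<r}Q^dv$ tends to zero in norm.

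For $t\le t'$, the Markov property gives $\hat m\big(v(w_t)v(w_{t'})\big)=\langle v,Q^{t'-t}v\rangle$. Therefore
$$\hat m\big((A_n\hat v)^2\big)=\frac2{n^2}\sum_{r=1}^nr\,\langle v,\bar v_r\rangle-\frac{\|v\|^2}{n}\longrightarrow0 .$$

Let $E_j=\{|A_n\hat v|\ge1/j\text{ for all }n\ge j\}$. For $n\ge j$ we have $\mathbf 1_{E_j}\le j^2(A_n\hat v)^2$, so $\hat m(\mathbf 1_{E_j})=0$. This holds for every $m\in\mathcal M$, so $E_j$ is negligible. If $A_n\hat v(w)$ does not tend to zero, then either it diverges or $w$ lies in some $E_j$. Lem. B.1 and the countability of $V_0$ complete the step.

*Step 2: $\gamma\big(f(w_0)\mathbf 1_G\big)\le s$.* Let $\theta$ be an ergodic $T$-invariant probability with $\theta(G)>0$. Since $G\subseteq T^{-1}G$, we have $\theta(G)=1$. The law $\theta_0$ of $w_0$ is then a probability on $\Omega$. By Birkhoff's theorem it annihilates $V_0$, so $\theta_0\in\mathcal J$. Thus $\theta(f(w_0)\mathbf 1_G)\le s$.

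This bound is trivial if $\theta(G)=0$. By ergodic decomposition it holds for every invariant $\theta$, and Lem. B.3 applies.

*Step 3: return to $\Omega$.* Steps 1 and 2 give $\gamma(f(w_0)\mathbf 1_{\Omega^{\mathbb N}})\le s$. Given $\varepsilon>0$, choose a corresponding increasing sequence $\Phi_j\ge0$ with $\hat m(\Phi_j)\le s+\varepsilon$ for all $m\in\mathcal M$.

Put $f_j(\omega)=\mathbb E_\omega\Phi_j$. These functions are bounded, and $m(f_j)\le s+\varepsilon$ for all $m\in\mathcal M$. Monotone convergence under each $\mathbb P_\omega$ gives $\lim_jf_j\ge f$ everywhere. By Lem. B.4 there are $v_j\in V$ with
$$0\le f_j\le s+2\varepsilon+v_j .$$
Hence $\Gamma(f)\le s+2\varepsilon$. Letting $\varepsilon\to0$ proves the theorem in setting (B).

**Setting (D).** We reduce to (B). Without changing the kernels, replace each $\xi_i$ by an equivalent finite measure and adjust $p_i$ accordingly. Also set $p_i=0$ on every fibre where its integral is zero.

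The functions $f,p_1,\dots,p_k$ are measurable with respect to a sigma-field generated by countably many rectangles. Let $\iota_i:\mathbb X_i\to\mathbb K$ list the indicators of their $i$th sides, and put $\iota=\iota_1\times\dots\times\iota_k$. Then $f=f'\circ\iota$ and $p_i=p_i'\circ\iota$ for nonnegative Borel functions $f',p_i'$ on $\mathbb K^k$.

Let $\xi_i'$ be the image of $\xi_i$ under $\iota_i$. Then $\lambda'=\bigotimes_i\xi_i'$ is the image of $\lambda$, and
$$\int(g\circ\iota)\,d\xi_i=\Big(\int g\,d\xi_i'\Big)\circ\iota\quad\text{for all Borel }g\ge0.\tag{5}$$
Redefine $p_i'$ to be zero wherever $\int p_i'\,d\xi_i'\ne1$. By (5), the identity $p_i=p_i'\circ\iota$ still holds. The primed family belongs to both settings (B) and (D).

By (5), $P_i(g\circ\iota)=(P_i'g)\circ\iota$. So composition with $\iota$ maps $V'$ into $V$, and $\Gamma(f)\le\Gamma'(f')$. By Lem. B.5, each primed joint has a density $u'$ satisfying (3). By (5), $u'\circ\iota$ is a probability density satisfying (3) for the original family, and $\int f\,(u'\circ\iota)\,d\lambda=\int f'u'\,d\lambda'$. Therefore
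$$\Gamma(f)\le\Gamma'(f')=\sup_{\pi'\in\mathcal J'}\pi'(f')\le s.\qquad∎$$

### C.2 Proofs of Theorem 2.3 and Corollary 2.6

*Theorem 2.3.* A refutable set is null for every joint, by Fatou's lemma. Conversely, suppose $E$ is null for every joint. Thm. 2.4 gives $\Gamma(\infty\cdot\mathbf 1_E)=0$, and any admissible sequence with $a\le1$ refutes $E$.

Now let $\mu,\nu$ be incompatible. Choose a sequence
$$v_n=(g_n-P_1g_n)+(g_n'-P_2g_n')$$
refuting $\Omega$, and put $F_n=g_n-P_1g_n$. Both kernels are idempotent, so $P_1F_n=0$ and $P_2F_n=P_2v_n\ge-1$. By Fatou's lemma, $P_2v_n\to+\infty$ wherever $\nu(\cdot|x)\ne0$.

Conversely, suppose conditions 1–3 hold and $\pi$ is a joint. Then $\pi(P_21)=1$, so $\nu(\cdot|x)\ne0$ almost surely. Also $\pi(P_2F_n)=\pi(F_n)=\pi(P_1F_n)=0$. This contradicts Fatou's lemma. ∎

*Corollary 2.6.* We keep the notation of Appx. C.1. The set $\mathcal J$ is Borel, since it is defined by the countably many equations from $V_0$. Hence the set of seeds is Borel. So is the set $G'$ of paths in $\Omega^{\mathbb N}$ whose empirical measures $\frac1n\sum_{t<n}\delta_{w_t}$ converge weakly to a joint $\ell_w$.

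Let $\pi\in\mathcal J$ and $\theta=\int\mathbb P_\omega\,\pi(d\omega)$. Integration against $\theta$ belongs to $\mathcal N$. By monotone convergence, negligible sets are $\theta$-null, so $\theta(G)=1$ by Step 1. By Step 2 and Birkhoff's theorem, almost every ergodic component of $\theta$ is concentrated on $G'$.

Thus $\mathbb P_\omega(G')=1$ for $\pi$-almost every $\omega$. By bounded convergence, each such $\omega$ is a seed, with $\kappa_\omega=\mathbb E_\omega\ell_w$. The set of non-seeds is therefore null for every joint, and Thm. 2.3 applies. Finally, $\pi Q^t=\pi$ and bounded convergence give $\pi=\int\kappa_\omega\,\pi(d\omega)$. ∎

### C.3 Proof of Theorem 2.7

For every joint $\pi$ we have $P_i1=1$ almost surely. So $P_i$ preserves the total mass of any measure dominated by $\pi$.

*Every carrier supports a joint.* Let $E$ be a carrier. By Thm. 2.3, $\pi(E)>0$ for some joint $\pi$. The measure $(\pi|_E)P_i$ is at most $\pi$, is concentrated on $E$, and has mass $\pi(E)$. It therefore equals $\pi|_E$, and $\pi(\cdot|E)$ is a joint.

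*Every set of full measure for a joint contains a carrier.* Suppose $\pi(E_0)=1$ for a joint $\pi$. Define
$$E_{n+1}=\{\omega\in E_n:\ P_i(\omega,\Omega\setminus E_n)=0\text{ for all }i\}.$$
By invariance and induction, $\pi(E_n)=1$ for all $n$. The set $E=\bigcap_nE_n$ has full measure, so it is not refutable. It satisfies $P_i(\omega,\Omega\setminus E)=0$ for $\omega\in E$, so it is a carrier.

These two facts prove the first assertion. They also show that two disjoint carriers in $\mathcal S$ give two distinct joints on $\mathcal S$.

Conversely, let $\pi\ne\pi'$ be joints concentrated on $\mathcal S$, and put $\rho=\pi\wedge\pi'$. Then $\rho P_i\le\pi$ and $\rho P_i\le\pi'$, so $\rho P_i\le\rho$. The masses are equal, so $\rho P_i=\rho$. After normalization, $\pi-\rho$ and $\pi'-\rho$ are mutually singular joints. They are concentrated on disjoint subsets of $\mathcal S$, and each subset contains a carrier. ∎

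### C.4 Proofs of Theorems 2.8 and 2.9

*Joints are squares of fixed vectors.* On each fibre, $\sqrt{p_i}$ is a unit vector or zero in $L^2(\xi_i)$. So $\Pi_i$ is an orthogonal projection, and it preserves nonnegativity.

Let $h\ge0$ be a unit vector. If $\Pi_ih=h$, then $h=\sqrt{p_i}\,c$ with $c=\int\sqrt{p_i}\,h\,d\xi_i$. Since $c$ vanishes where $\int p_i\,d\xi_i=0$, we get $\int h^2d\xi_i=c^2$. Hence $h^2=p_i\int h^2d\xi_i$. Conversely, this identity gives $h=\sqrt{p_i}\,(\int h^2d\xi_i)^{1/2}$, which is fixed by $\Pi_i$. By Lem. B.5,
$$\mathcal J=\{h^2\lambda:\ h\in H,\ h\ge0,\ \|h\|_2=1\}.\tag{6}$$

*The space $H$ is a lattice.* For $h\in H$ we have $|h|=|\Pi_ih|\le\Pi_i|h|$. Since $\Pi_i$ is a contraction, equality holds. So $H$ is a closed vector sublattice of $L^2(\lambda)$. In particular, for nonnegative $g,h\in H$,
$$h\mathbf 1_{\{g>0\}}=\lim_n\,(h\wedge ng)\in H.\tag{7}$$

*Theorem 2.8.* By Halperin's theorem, $h_n$ converges to the orthogonal projection $h_\infty$ of $h_0$ onto $H$. The limit is nonnegative, and the norms decrease.

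Every $h\in H$ vanishes almost everywhere off $\{p_k>0\}$. So every nonzero, nonnegative $h\in H$ satisfies
$$\langle h_\infty,h\rangle=\langle h_0,h\rangle>0.\tag{8}$$
By (6) and (8), compatibility implies $\tau>0$. Conversely, if $\tau>0$, then $\pi^*\in\mathcal J$ by (6).

For nonnegative $h\in H$, the function $h\mathbf 1_{\{h_\infty=0\}}$ belongs to $H$ by (7). It is orthogonal to $h_\infty$, so it is zero by (8). Hence every joint is absolutely continuous with respect to $\pi^*$. ∎

*Theorem 2.9.* Put $\mathcal S^*=\{h_\infty>0\}$. We have just shown that all elements of $H$ vanish off $\mathcal S^*$. Since $H$ is a closed lattice,
$$\mathcal A=\{E\subseteq\mathcal S^*\text{ measurable}:\ \mathbf 1_Eh_\infty\in H\}$$
is a sigma-field on $\mathcal S^*$. For $h\in H$ and real $t$, apply (7) to $h_\infty$ with $g=(h-th_\infty)^+$. This shows that $h/h_\infty$ is $\mathcal A$-measurable.

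We claim that $\pi^*$ is purely atomic on $\mathcal A$. Otherwise some $E\in\mathcal A$ of positive measure can be split, for every $n$, into $n$ sets $E_{n,l}\in\mathcal A$ of equal measure. By (6), each $\pi^*|_{E_{n,l}}$ is invariant under $P=P_1\cdots P_k$. The nonzero measure $\pi^*|_E(dx)\,P(x,dy)$ is therefore concentrated on
$$D=\bigcap_n\bigcup_{l\le n}E_{n,l}\times E_{n,l}.$$
We have $(\pi^*\otimes\pi^*)(D)\le1/n$ for every $n$. Since $\pi^*$ and $\lambda$ are equivalent on $\mathcal S^*$, the set $D$ is $\lambda\otimes\lambda$-null. But by Lem. B.5 the measure $\pi^*|_E(dx)P(x,dy)$ has a density with respect to $\lambda\otimes\lambda$. This contradiction proves the claim.

Let $\mathcal S_j$ be the atoms. For $h\in H$, the ratio $h/h_\infty$ is almost everywhere constant on each atom. So the functions $\mathbf 1_{\mathcal S_j}h_\infty$ form an orthogonal basis of $H$. All assertions now follow from (6). ∎

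### C.5 Proofs of Corollary 3.1 and Proposition 3.2

*Corollary 3.1.* Suppose there is no common prior. Take $v_n=\sum_i(g_{i,n}-P_ig_{i,n})$ refuting $\Omega$, and put
$$f_{i,n}=v_n/k-(g_{i,n}-P_ig_{i,n}).$$
These functions sum to zero over $i$, and $P_if_{i,n}=P_iv_n/k$. This is at least $-1$, and it tends to infinity by Fatou's lemma.

Conversely, a common prior $\pi$ satisfies $\pi(\sum_iP_if_{i,n})=0$ for every bet. Fatou's lemma then excludes such a sequence of bets. ∎

*Proposition 3.2(a).* Let $D\subseteq\mathbb R^2$ be a Borel set whose first projection is not Borel. Put $\mu(\cdot|z)=\delta_z$. Let $\nu_t(\cdot|x)$ be $\delta_x$ if $(t,x)\in D$, and $\delta_{x+1}$ otherwise.

Any joint is concentrated on the diagonal, so it can exist only if $(t,x)\in D$ for some $x$. For such an $x$, the measure $\delta_{(x,x)}$ is a joint. The compatible parameters therefore form the projection of $D$. ∎

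*Proposition 3.2(b).* Consider the circle of length one, with rotation by an irrational $\alpha$. Choose a dense $G_\delta$ set of Lebesgue measure zero, and intersect all its translates by integer multiples of $\alpha$. This gives an invariant, comeagre, null Borel set $Y$. On $\mathbb X=\mathbb Z=Y$ put
$$\nu(\cdot|x)=\tfrac12(\delta_x+\delta_{x+\alpha}),\qquad\mu(\cdot|z)=\tfrac12(\delta_z+\delta_{z-\alpha}).$$
The $x$-marginal of a joint would be fixed by convolution with $\frac14\delta_{-\alpha}+\frac12\delta_0+\frac14\delta_\alpha$. Its Fourier coefficients at nonzero frequencies would vanish, so it would be Lebesgue measure. Since $Y$ is null, the pair is incompatible.

Suppose that functions $F_n$ as in the statement exist. The equation $P_1F_n=0$ says that $F_n(x,x+\alpha)=-F_n(x+\alpha,x+\alpha)$. Therefore
$$g_n(x):=P_2F_n(x)=u_n(x)-u_n(x+\alpha),\qquad u_n(x)=\tfrac12F_n(x,x).$$
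As $u_n$ is bounded, the averages of $g_n$ along every orbit tend to zero.

The Borel sets $Y_j=\{x\in Y:g_n(x)\ge1/j\text{ for all }n\ge j\}$ cover $Y$. So some $Y_j$ is comeagre in a nonempty open arc $I$. Choose $x\in Y$ whose orbit avoids the meagre set $I\setminus Y_j$. By equidistribution, this orbit visits $I$ with frequency $|I|$, and all these visits lie in $Y_j$. Averaging $g_n$ along the orbit gives $0\ge|I|/j-\varepsilon_n$ for every $n\ge j$. This contradicts $\varepsilon_n\to0$. ∎
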